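# Pointwise Error Estimates for the Finite Element Approximation of Semilinear Dirichlet Boundary Control Problems in Convex Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear elliptic equation in a convex polygon or polyhedron is controlled through its Dirichlet datum, subject to box constraints. Control and state are discretized by continuous piecewise linear elements on quasi-uniform meshes. For discrete local solutions converging to a local solution that satisfies the second order sufficient condition, we bound the control error at every boundary point in terms of a maximal function of the Hessian of the adjoint state. In a polygon with largest angle $\pi/\lambda$ and with data in $L^p(\Omega)$, $2<p<\infty$, this gives the order $\min\{1-1/p,\ 1-2/p+1/q,\ \lambda-1+1/q\}$ in $L^q(\Gamma)$, $1\le q\le\infty$, apart from finitely many values of $p$. If the right-hand side of the adjoint equation is Hölder continuous, the order is $\min\{1,\lambda-1+1/q\}$, with a logarithm only when the two numbers coincide; in polyhedra this holds for $q>4/3$. In polygons, neither these orders nor the logarithms can be improved within the class of quasi-uniform meshes.

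**Key words.** Dirichlet control, semilinear elliptic equation, pointwise error estimates, discrete normal derivative, lower bounds

**AMS subject classifications.** 65N30, 65N15, 49M25, 49K20

## 1. Introduction

This paper is concerned with the accuracy of linear finite elements for a box-constrained Dirichlet control problem with a semilinear state equation and an $L^2(\Gamma)$ control cost. Our aim is to estimate the error of the control at each point of the boundary $\Gamma$, and to deduce from this its order in the spaces $L^q(\Gamma)$.

Let $\pi/\lambda$ be the largest interior angle of the domain (dihedral angle in three dimensions). For convex polygons, Casas and Raymond [3, Theorem 7.1] proved
$$\|\bar u-\bar u_h\|_{L^2(\Gamma)}\le Ch^{1-1/p}$$
under a second order sufficient condition, on meshes without obtuse angles. Here $p>2$ is such that the adjoint state lies in $W^{2,p}(\Omega)$, which in general keeps the order below $\min\{1,\lambda/2\}$.

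The later improvements that we know of concern linear equations with a quadratic tracking functional. May, Rannacher, and Vexler [16] obtained estimates in weaker norms for unconstrained problems, and Deckelnick, Günther, and Hinze [7] treated smooth domains. For polygons and regular targets, Apel, Mateos, Pfefferer, and Rösch [1] reached every order below $\min\{1,\lambda-1/2\}$ in $L^2(\Gamma)$. They also reached order one for $\lambda>3/2$, with a factor $|\log h|$ unless $\lambda>2$. Pfefferer and Vexler [19] proved corresponding results in convex polyhedra for targets in $H^1(\Omega)$, again with a logarithm at order one. Nonconvex polygons and special meshes, which we do not consider, are studied in [1] and [20]; see also [23] for the discrete normal derivative. Maximum norm estimates are available for distributed controls [2], [18], but we are not aware of pointwise error estimates for the present problem.

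We use the discretization and the second order condition of [3], on arbitrary quasi-uniform meshes of convex polygons and polyhedra, and we make no assumption on the active set. The main result, Theorem 7.1, is a pointwise error bound. It contains the estimate of [3], and it has the following further consequences (Corollary 7.2).

* In polygons, with data in $L^p(\Omega)$ as in [3], the $L^2(\Gamma)$ order is $\min\{1-1/p,\lambda-1/2\}$, apart from finitely many $p\in(2,\infty)$. The value $\lambda-1/2$ is included.
* If the right-hand side of the adjoint equation is Hölder continuous, the $L^2(\Gamma)$ error is $O(h^{\lambda-1/2})$, $O(h|\log h|^{1/2})$, or $O(h)$ according as $\lambda<3/2$, $\lambda=3/2$, or $\lambda>3/2$. The $L^\infty(\Gamma)$ error is $O(h^{\lambda-1})$, $O(h|\log h|)$, or $O(h)$ according as $\lambda<2$, $\lambda=2$, or $\lambda>2$. Both statements hold in two and three dimensions.
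* Under the same Hölder condition, in every convex polygon the error is $O(h)$ at a fixed distance from the vertices. At distance $r$ from a vertex with obtuse angle $\omega$, it is $O(h(r+h)^{\pi/\omega-2})$.

For Hölder data, the $L^2(\Gamma)$ bounds thus remove the loss in the exponent and the logarithms of [1], [19], also in the linear-quadratic case. In two dimensions we prove matching lower bounds.

Several ingredients are borrowed. The principal one is the pointwise gradient estimate for the Ritz projection of Diening, Rolfes, and Salgado [8]. Reducing the error of the discrete normal derivative to the gradient error in the first layer of elements is an idea of [1]. The comparison with an intermediate discrete control is in the spirit of Meyer and Rösch [17], and our use of the second order condition adapts the contradiction argument of [3]. Lemma 4.1 carries the classical decay property of $L^2$ projections [5], [9] over to the constrained projection; related results on constrained piecewise linear controls are in [4], [18].

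Sections 2 and 3 present the problem, its optimality conditions, and the regularity of the adjoint state. The discrete problem is introduced in section 4. Section 5 contains the finite element estimates, and section 6 compares the discrete solution with the intermediate control. The error estimates are proved in section 7 and the lower bounds in section 8.

## 2. The control problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded open convex polytope with boundary $\Gamma$. Its sides ($d=2$) or faces ($d=3$) are called facets. Its vertices ($d=2$) or edges ($d=3$) are called ridges and are denoted by $S_k$. We write $\omega_k$ for the interior angle at $S_k$ and put
$$\lambda_k=\pi/\omega_k,\qquad \lambda=\min_k\lambda_k>1 .$$
The distance from $x$ to $S_k$ ($d=2$), or to the line containing $S_k$ ($d=3$), is $r_k(x)$. The scalar products of $L^2(\Omega)$ and $L^2(\Gamma)$ are $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$, and $a(y,w)=(\nabla y,\nabla w)$.

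Given $N>0$ and real numbers $\alpha<\beta$, the problem is
$$\text{(P)}\qquad \min_{u\in U^{ad}}J(u)=\int_\Omega L(x,y_u)\,dx+\frac N2\int_\Gamma u^2\,dx,$$
where $U^{ad}=\{u\in L^\infty(\Gamma):\alpha\le u\le\beta\}$ and
$$-\Delta y_u=f(x,y_u)\ \text{ in }\Omega,\qquad y_u=u\ \text{ on }\Gamma. \tag{2.1}$$
The following assumptions are in force throughout. For $d=2$ they are equivalent to those of [3].

**(A1)** $L$ and $f$ are measurable in $x$ and of class $C^2$ in $y$. Moreover $f_y\le0$, $L(\cdot,0)\in L^1(\Omega)$, and $f(\cdot,0),L_y(\cdot,0)\in L^{\bar p}(\Omega)$ for some $\bar p>d$.

**(A2)** On each set $\Omega\times[-M,M]$, the functions $f_y,f_{yy},L_{yy}$ are bounded, and $f_{yy},L_{yy}$ are Lipschitz in $y$, uniformly in $x$.

Let $Kg$ be the solution of $-\Delta\phi=g$, $\phi|_\Gamma=0$, and set
$$Fg=\partial_\nu Kg,\qquad \mathcal Ig(x)=\int_\Omega\frac{|g(y)|}{|x-y|^{d-1}}\,dy .$$
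We use three known consequences of convexity. The first two are
$$\|Kg\|_{W^{2,t}(\Omega)}\le C\|g\|_{L^t(\Omega)}\quad(1<t\le2),\qquad |\nabla Kg|\le C\,\mathcal Ig; \tag{2.2}$$
see [10], [13]. The third is that $\nabla Kg$ is Hölder continuous on $\bar\Omega$ if $g\in L^t(\Omega)$ with $t>d$; see [12, Chapter 4] for $d=2$, and [14], [19, Proposition 6] for $d=3$.

The Riesz potential of order one maps $L^t(\Omega)$ into $W^{1,t}(\Omega)$ for $1<t<\infty$. By the trace and embedding theorems,
$$\|\mathcal Ig\|_{L^q(\Gamma)}\le C\|g\|_{L^t(\Omega)}\qquad\text{if }\ 1\le q\le\infty,\quad \frac dt<1+\frac{d-1}q . \tag{2.3}$$
For $t\le2$ the same bound holds for $Fg$, by (2.2). Hence the harmonic extension $H$, defined by transposition through $(Hu,g)=-(u,Fg)_\Gamma$, satisfies
$$\|Hu\|_{L^p(\Omega)}\le C\|u\|_{L^s(\Gamma)}\qquad\text{if }\ 2\le p<\infty,\quad s>p(d-1)/d . \tag{2.4}$$
The operator $F:L^2(\Omega)\to L^2(\Gamma)$ is compact, and therefore so is $H:L^2(\Gamma)\to L^2(\Omega)$. The maximum principle gives $\|Hu\|_{L^\infty(\Omega)}\le\|u\|_{L^\infty(\Gamma)}$.

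For $z\in L^\infty(\Omega)$, the monotone equation
$$\zeta=Kf(\cdot,z+\zeta) \tag{2.5}$$
has a unique bounded solution. It satisfies $|\zeta|\le K|f(\cdot,z)|$, so its norms in $L^\infty(\Omega)$ and $H^2(\Omega)$ are bounded in terms of $\|z\|_{L^\infty(\Omega)}$. As in [3, Theorem 2.2], the state is $y_u=z+\zeta$ with $z=Hu$. In other words, $y_u=Hu+Kf(\cdot,y_u)$.

## 3. Optimality conditions

The following formulas are derived in [3, section 3]. They result from the implicit function theorem, applied to $y=Hu+Kf(\cdot,y)$ in $L^\infty(\Omega)$, and do not depend on the dimension. A local solution $\bar u$ of (P), its state $\bar y$, and its adjoint state $\bar\phi$ satisfy
$$\bar y=H\bar u+Kf(\cdot,\bar y),\qquad \bar\phi=K\bar g,\qquad \bar g=f_y(\cdot,\bar y)\bar\phi+L_y(\cdot,\bar y), \tag{3.1}$$
$$\bar u=\operatorname{Proj}_{[\alpha,\beta]}(b/N),\qquad b=\partial_\nu\bar\phi=F\bar g . \tag{3.2}$$
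Note that $\bar g\in L^{\bar p}(\Omega)$. Put
$$\bar c=f_y(\cdot,\bar y),\qquad \bar m=L_{yy}(\cdot,\bar y)+\bar\phi f_{yy}(\cdot,\bar y),\qquad \bar d=N\bar u-b .$$
Then
$$J''(\bar u)v^2=N\|v\|^2_{L^2(\Gamma)}+(\bar mz_v,z_v),\qquad\text{where } z_v=Hv+K(\bar cz_v). \tag{3.3}$$
The critical cone $C_{\bar u}$ consists of the functions $v\in L^2(\Gamma)$ such that $\bar dv=0$ and
$$v\ge0\ \text{ where }\bar u=\alpha,\qquad v\le0\ \text{ where }\bar u=\beta. \tag{3.4}$$
The second order sufficient condition is
$$J''(\bar u)v^2>0\qquad\forall v\in C_{\bar u}\setminus\{0\}. \tag{3.5}$$

From now on $\bar u$ is a fixed local solution. Constants may depend on it, but never on the mesh size or on the point $x$. The first regularity result uses a device from [19, Lemma 1].

**Lemma 3.1.** *The function $b$ is continuous on $\Gamma$, vanishes on the ridges, and satisfies*
$$|b(\xi)-b(x)|\le C\big(|\nabla\bar\phi(\xi)-\nabla\bar\phi(x)|+|\xi-x|\big)\qquad\forall x,\xi\in\Gamma. \tag{3.6}$$

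*Proof.* The gradient $\nabla\bar\phi$ is continuous and equals $b\nu$ on each facet. On a ridge it is parallel to two independent normals, so it vanishes. Let $\xi$ and $x$ lie on facets with normals $\nu$ and $\nu'$. Then
$$(\nabla\bar\phi(\xi)-\nabla\bar\phi(x))\cdot(\nu+\nu')=(1+\nu\cdot\nu')(b(\xi)-b(x)).$$
This proves (3.6) unless $\nu'=-\nu$. In that case the two facets are a positive distance apart, and (3.6) follows from the boundedness of $b$. ∎

In particular, $\bar u$ is Hölder continuous and belongs to $H^{1/2}(\Gamma)$, so $\bar y$ is Hölder continuous and belongs to $H^1(\Omega)$. For example, let $L=\frac12(y-y_d(x))^2$ and $f=f_0(y)+f_1(x)$. Then $\bar g$ is Hölder continuous, or belongs to $H^1(\Omega)$, whenever $y_d$ has the same property.

To describe the second derivatives of $\bar\phi$, define for $r>0$ and $h\ge0$
$$w_k(r)=\begin{cases}r^{\lambda_k-2}&\text{if }\lambda_k<2,\\ \log(2+1/r)&\text{if }\lambda_k=2,\\ 1&\text{if }\lambda_k>2,\end{cases}\qquad\qquad W_h(x)=\sum_kw_k(r_k(x)+h).$$
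Each $w_k$ is nonincreasing, and there is $\mu_0\in(0,1)$ such that
$$w_k(tr)\le Ct^{-\mu_0}w_k(r)\qquad(0<t\le1). \tag{3.7}$$
The next bound is of classical type. We include a proof that covers both dimensions.

**Theorem 3.2.** *If $\bar g$ is Hölder continuous on $\bar\Omega$, then $\bar\phi$ is of class $C^2$ up to the boundary away from the ridges, and $|D^2\bar\phi|\le CW_0$ in $\Omega$.*

*Proof.* Fix $k$ and take polar or cylindrical coordinates $(r,\theta)$ about $S_k$, with $r=r_k$. By convexity, $\Omega$ lies in the wedge $0<\theta<\omega_k$. Let
$$B_0=\frac{r^2}4\Big(\frac{\cos(2\theta-\omega_k)}{\cos\omega_k}-1\Big)\qquad\text{if }\omega_k\ne\frac\pi2,$$
and let $B_0=-\Phi/\pi$ if $\omega_k=\pi/2$, where
$$\Phi=r^2\Big(\log r\,\sin2\theta+\theta\cos2\theta+\frac\pi2\sin^2\theta\Big). \tag{3.8}$$
Then $-\Delta B_0=1$, and $B_0$ vanishes on both sides of the wedge.

If $\lambda_k>2$, then $B=B_0$ is nonnegative. If $\lambda_k\le2$, then $B_0\ge-Cr^2\sin\lambda_k\theta$ on the bounded set $\Omega$, so $B=B_0+Ar^{\lambda_k}\sin\lambda_k\theta$ is nonnegative there for large $A$. In every case the maximum principle gives
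$$|\bar\phi|\le\|\bar g\|_{L^\infty(\Omega)}B\le Cr_k^2\,w_k(r_k)\quad\text{in }\Omega. \tag{3.9}$$

Let $x\in\Omega$, and let $\rho$ be its distance from the union of the ridges, attained on $S_k$. There is $\kappa\in(0,1)$, depending only on $\Omega$, such that the ball $B_{\kappa\rho}(x)$ meets at most one facet. The scaled interior and flat boundary Schauder estimates [11, Chapter 4] give the stated smoothness and
$$|D^2\bar\phi(x)|\le C\Big(1+\rho^{-2}\sup_{\Omega\cap B_{\kappa\rho}(x)}|\bar\phi|\Big).$$
On this ball $r_k\le2\rho$. By (3.9) and (3.7), the right-hand side is at most $Cw_k(\rho)$. Finally $w_k(\rho)\le w_k(r_k(x))$, since $r_k(x)\le\rho$. ∎

## 4. Numerical approximation of (P)

Let $\{\mathcal T_h\}$ be conforming simplicial meshes of $\bar\Omega$. Our only hypothesis on them is quasi-uniformity.

**(H)** Every $T\in\mathcal T_h$ has diameter at most $h$ and contains a ball of radius $\rho_0h$, with $\rho_0>0$ fixed.

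Let $Y_h$ be the space of continuous piecewise linear functions, $Y_{h0}=Y_h\cap H_0^1(\Omega)$, $U_h=Y_h|_\Gamma$, and $U_h^{ad}=U_h\cap U^{ad}$. The boundary nodes are $x_j$, and their nodal basis functions are $e_j\in Y_h$. A boundary element is a closed $(d-1)$-dimensional face of the mesh lying in $\Gamma$. We write $\Pi_h$ and $\operatorname{Proj}_h$ for the $L^2(\Gamma)$ projections onto $U_h$ and $U_h^{ad}$.

Let $R_h$ be the Ritz projection onto $Y_{h0}$, and put $K_h=R_hK$. Let $H_h:U_h\to Y_h$ be the discrete harmonic extension. Following [3, Proposition 4.2], the discrete normal derivative $F_hg\in U_h$ of $K_hg$ is defined by
$$(F_hg,w_h)_\Gamma=a(K_hg,w_h)-(g,w_h)\qquad\forall w_h\in Y_h. \tag{4.1}$$
Together with Green's formula, this gives, for $g\in L^2(\Omega)$, $v_h\in U_h$, and $w_h\in Y_h$,
$$(H_hv_h,g)=-(v_h,F_hg)_\Gamma,\qquad (Fg-F_hg,w_h)_\Gamma=a(Kg-K_hg,w_h). \tag{4.2}$$

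By monotonicity, the equation $y_h=H_hu_h+K_hf(\cdot,y_h)$ has a unique solution $y_h(u_h)\in Y_h$. The discrete problem of [3] is
$$(\mathrm P_h)\qquad\min_{u_h\in U_h^{ad}}J_h(u_h)=\int_\Omega L(x,y_h(u_h))\,dx+\frac N2\int_\Gamma u_h^2\,dx .$$
As in [3, Theorem 4.3], each local solution $\bar u_h$ satisfies
$$\bar y_h=H_h\bar u_h+K_hf(\cdot,\bar y_h),\qquad\bar\phi_h=K_h\bar g_h,\qquad\bar g_h=f_y(\cdot,\bar y_h)\bar\phi_h+L_y(\cdot,\bar y_h), \tag{4.3}$$
$$\bar u_h=\operatorname{Proj}_h(F_h\bar g_h/N). \tag{4.4}$$

Unlike the projection in (3.2), $\operatorname{Proj}_h$ does not act pointwise. It is, however, almost local.

**Lemma 4.1.** *Let $x$ belong to a boundary element $E$, and put $\sigma_j=1+|x-x_j|/h$. Suppose that $b_1,b_2\in L^2(\Gamma)$ and $A\ge0$ satisfy*
$$|(b_1-b_2,e_j)_\Gamma|\le Ah^{d-1}\sigma_j^{d+1}\qquad\text{for all }j .$$
*Then $\|\operatorname{Proj}_hb_1-\operatorname{Proj}_hb_2\|_{L^\infty(E)}\le CA$. The same holds with $\Pi_h$ in place of $\operatorname{Proj}_h$.*

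*Proof.* Let $u_i=\operatorname{Proj}_hb_i$, $v=u_1-u_2$, and $v_j=v(x_j)$. The constraints act on each nodal value separately. Hence
$$(u_i-b_i,e_j)_\Gamma\,(t-u_i(x_j))\ge0\qquad\forall t\in[\alpha,\beta].$$
Take $t=u_2(x_j)$ for $i=1$, take $t=u_1(x_j)$ for $i=2$, and add. We get
$$v_j\,(v,e_j)_\Gamma\le v_j\,(b_1-b_2,e_j)_\Gamma\le Ah^{d-1}\sigma_j^{d+1}|v_j| . \tag{4.5}$$
This also holds for $\Pi_h$.

Let $t_j=\exp(-\epsilon|x-x_j|/h)$. The mass matrix of a boundary element $E'$ has eigenvalues between $ch^{d-1}$ and $Ch^{d-1}$. For two nodes of $E'$, the quotient $t_i^2/t_j^2$ lies in $[e^{-2\epsilon},e^{2\epsilon}]$. Consequently
$$\sum_{x_j\in E'}t_j^2v_j\int_{E'}ve_j\ \ge\ \big(c-C(e^{2\epsilon}-1)\big)h^{d-1}\Big(\max_{x_j\in E'}t_j^2\Big)\sum_{x_j\in E'}v_j^2 .$$
Fix $\epsilon>0$ so that the first factor is at least $c/2$. Multiply (4.5) by $t_j^2$, sum over $j$, and apply the Cauchy–Schwarz inequality. The result is
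$$\sum_jt_j^2v_j^2\le CA^2\sum_jt_j^2\sigma_j^{2d+2}\le CA^2,$$
because at most $Cn^d$ nodes satisfy $\sigma_j\le n$. Since $t_j\ge e^{-\epsilon}$ at the nodes of $E$, the lemma follows. ∎

## 5. Numerical analysis of the state and adjoint equations

Functions on $\Omega$ are extended by zero. For $G\in L^1(\Omega)$, possibly vector or matrix valued, define
$$M_hG(x)=\sup_{r\ge h}r^{-d}\int_{B_r(x)}|G|,\qquad MG=\sup_{h>0}M_hG,\qquad\mathcal M_hG=\sum_{i=0}^\infty2^{-i}M_{2^{-i}h}G .$$
Thus $M$ is a multiple of the Hardy–Littlewood maximal operator, and $M_hG\le\mathcal M_hG\le2MG$. Comparing balls with different centers gives
$$M_hG(x')\le(1+|x-x'|/h)^d\,M_hG(x). \tag{5.1}$$
The error will be measured by the function
$$\Theta_h=1+\mathcal M_h(D^2\bar\phi). \tag{5.2}$$

**Lemma 5.1.**

(a) *If $1<p<\infty$, then $\|\mathcal M_hG\|_{L^p(\Gamma)}\le Ch^{-1/p}\|G\|_{L^p(\Omega)}$. If moreover $p>d$, then $\|\mathcal M_hG\|_{L^\infty(\Gamma)}\le Ch^{-d/p}\|G\|_{L^p(\Omega)}$.*

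(b) *$\mathcal M_hW_0\le CW_h$ on $\Gamma$.*

(c) *If $t>1/2$, then $\|\mathcal M_hG\|_{L^2(\Gamma)}\le C\|G\|_{H^t(\Omega)}$.*

*Proof.* (a) By (5.1), $(M_hG(x))^p\le Ch^{-d}\int_{B_h(x)}(MG)^p$. Integrate over $\Gamma$, and use $|\Gamma\cap B_h(y)|\le Ch^{d-1}$ and the maximal theorem. This gives $\|M_hG\|_{L^p(\Gamma)}\le Ch^{-1/p}\|G\|_{L^p(\Omega)}$. Hölder's inequality gives $M_hG\le Ch^{-d/p}\|G\|_{L^p(\Omega)}$. It remains to replace $h$ by $2^{-i}h$ and to sum.

(b) We have
$$\rho^{-d}\int_{B_\rho(x)}w_k(r_k)\le Cw_k(r_k(x)+\rho).$$
Indeed, if $r_k(x)\ge2\rho$, then $r_k\ge(r_k(x)+\rho)/3$ on the ball, and (3.7) applies. Otherwise the left-hand side is at most $C\rho^{-2}\int_0^{3\rho}w_k(r)r\,dr\le Cw_k(3\rho)$. Hence $M_\rho W_0\le CW_\rho$. By (3.7), $W_{2^{-i}h}\le C2^{i\mu_0}W_h$, and the series converges because $\mu_0<1$.

(c) Let $\tilde G\in H^t(\mathbb R^d)$ be an extension of $G$ with comparable norm. Choose coordinates $(x',x_d)$ in which a given facet lies in $\{x_d=0\}$, and put $G^*(x')=\|\tilde G(x',\cdot)\|_{L^\infty(\mathbb R)}$. The embedding $H^t(\mathbb R)\subset L^\infty(\mathbb R)$ gives $\|G^*\|_{L^2(\mathbb R^{d-1})}\le C\|G\|_{H^t(\Omega)}$. On the facet, $MG$ is bounded by a multiple of the $(d-1)$-dimensional maximal function of $G^*$. The maximal theorem completes the proof. ∎

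Since $\bar\phi\in H^2(\Omega)$, we always have
$$h\|\Theta_h\|_{L^2(\Gamma)}\le Ch^{1/2}. \tag{5.3}$$

We need three published results, all valid in convex polytopes under (H). The first is [8, Theorem 3.1]:
$$|\nabla R_hv|\le C\,M(\nabla v)\quad\text{a.e. in }\Omega,\qquad v\in W_0^{1,1}(\Omega). \tag{5.4}$$
The second is the weak discrete maximum principle, proved in [21] for $d=2$ and in [15, Theorem 1.1] for $d=3$:
$$\|H_hv_h\|_{L^\infty(\Omega)}\le C\|v_h\|_{L^\infty(\Gamma)}. \tag{5.5}$$
The third concerns the Scott–Zhang operator $I_h$ [22]. It is stable in $W^{1,p}(\Omega)$, and it preserves boundary values that belong to $U_h$. Moreover, for $1\le p<\infty$, $\|\nabla(\phi-I_h\phi)\|_{L^p(T)}$ is at most $Ch$ times the $L^p$ norm of $D^2\phi$ on the elements touching $T$. With $p=1$ this gives
$$M_h(\nabla(\phi-I_h\phi))\le Ch\,M_h(D^2\phi). \tag{5.6}$$
By (5.4), $R_h$ is stable in $W_0^{1,t}(\Omega)$ for $t>1$. Hence (2.2) implies
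$$\|Kg-K_hg\|_{W^{1,t}(\Omega)}\le Ch\|g\|_{L^t(\Omega)}\qquad(1<t\le2). \tag{5.7}$$

We first remove the small radii from (5.4).

**Lemma 5.2.** *If $v\in H_0^1(\Omega)$ and $\xi\in T\in\mathcal T_h$, then $|\nabla R_hv|\le CM_h(\nabla v)(\xi)$ on $T$.*

*Proof.* Let $G=|\nabla v|$ and $m=M_hG(\xi)$. We may assume $m>0$. Write $G=G_1+G_2$, where $G_1$ is the restriction of $G$ to $B_{2h}(\xi)$.

For $z\in T$, a ball $B_r(z)$ that meets the support of $G_2$ has $r\ge h$, and so it lies in $B_{2r}(\xi)$. Thus $MG_2\le2^dm$ on $T$. The weak type $(1,1)$ inequality gives
$$|\{MG_1>Am\}|\le\frac{C\|G_1\|_{L^1}}{Am}\le\frac{Ch^d}A<|T|$$
for a large constant $A$. Hence $MG\le Cm$ on a subset of $T$ of positive measure. Since $\nabla R_hv$ is constant on $T$, the assertion follows from (5.4). ∎

**Lemma 5.3.**

(a) *For $g,g_1,g_2\in L^2(\Omega)$, we have on $\Gamma$*
$$|F_hg|\le C\,\mathcal Ig,\qquad|\operatorname{Proj}_h(F_hg_1/N)-\operatorname{Proj}_h(F_hg_2/N)|\le C\,\mathcal I(g_1-g_2).$$

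(b) *For $2\le p<\infty$, $s>p(d-1)/d$, and $v_h\in U_h$,*
$$\|H_hv_h\|_{L^p(\Omega)}\le C\|v_h\|_{L^s(\Gamma)},\qquad\|(H_h-H)v_h\|_{L^p(\Omega)}\le Ch\|v_h\|_{W^{1-1/p,p}(\Gamma)}.$$

(c) *If $v_h\in U_h$ and $v_h\rightharpoonup v$ in $L^2(\Gamma)$ as $h\to0$, then $H_hv_h\to Hv$ in $L^2(\Omega)$.*

*Proof.* (a) Fix $x\in\Gamma$. The elementary bound $r^{-d}\int_{B_r(x)}|z-y|^{1-d}dz\le C|x-y|^{1-d}$ and (2.2) give $M_h(\nabla Kg)(x)\le C\mathcal Ig(x)$. By Lemma 5.2 and (5.1),
$$|a(K_hg,e_j)|\le Ch^{d-1}M_h(\nabla Kg)(x_j)\le Ch^{d-1}\sigma_j^d\,\mathcal Ig(x).$$
On the support of $e_j$ we have $|x-y|\le h\sigma_j$, so $|(g,e_j)|\le(h\sigma_j)^{d-1}\mathcal Ig(x)$. Therefore (4.1) gives
$$|(F_hg,e_j)_\Gamma|\le Ch^{d-1}\sigma_j^d\,\mathcal Ig(x).$$
Both assertions follow from Lemma 4.1, the first because $F_hg=\Pi_hF_hg$.

(b) The first inequality follows by duality from (4.2), part (a), and (2.3). For the second, extend $v_h$ to $W^{1,p}(\Omega)$ and apply $I_h$. This produces $w_h\in Y_h$ with trace $v_h$ and $\|w_h\|_{W^{1,p}(\Omega)}\le C\|v_h\|_{W^{1-1/p,p}(\Gamma)}$. By (4.2) and (5.7), with $p'=p/(p-1)$,
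$$((H_h-H)v_h,g)=a(Kg-K_hg,w_h)\le Ch\|g\|_{L^{p'}(\Omega)}\|w_h\|_{W^{1,p}(\Omega)} .$$

(c) Part (b) and an inverse inequality give $\|(H_h-H)v_h\|_{L^2(\Omega)}\le Ch^{1/2}\|v_h\|_{L^2(\Gamma)}$. It remains to use the compactness of $H$. ∎

The intermediate control is obtained by inserting the exact right-hand side $\bar g$ into (4.4):
$$\tilde u_h=\operatorname{Proj}_h(F_h\bar g/N)\in U_h^{ad}. \tag{5.8}$$

**Theorem 5.4.** *For every boundary element $E$ and every $x\in E$,*
$$|b(x)-F_h\bar g(x)|+|\bar u(x)-\tilde u_h(x)|+h\,\big|\nabla_\Gamma(\tilde u_h|_E)\big|\le Ch\,\Theta_h(x). \tag{5.9}$$

*Proof.* Fix $x$ and regard $b(x)$ as a constant function on $\Gamma$. We shall show that
$$|(F_h\bar g-b(x),e_j)_\Gamma|\le Ch^d\sigma_j^{d+1}\Theta_h(x)\qquad\text{for all }j. \tag{5.10}$$
The operator $\Pi_h$ preserves constants, and $\operatorname{Proj}_h$ maps the constant $b(x)/N$ to the constant $\bar u(x)$. Thus (5.10) and Lemma 4.1 give
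$$\|F_h\bar g-b(x)\|_{L^\infty(E)}+\|\tilde u_h-\bar u(x)\|_{L^\infty(E)}\le Ch\Theta_h(x),$$
and (5.9) follows by an inverse inequality on $E$.

To prove (5.10), let $v=\bar\phi-I_h\bar\phi$, so that $\bar\phi-R_h\bar\phi=v-R_hv$. By (4.2), Lemma 5.2, (5.6), and (5.1),
$$|(b-F_h\bar g,e_j)_\Gamma|=|a(v-R_hv,e_j)|\le Ch^{d-1}M_h(\nabla v)(x_j)\le Ch^d\sigma_j^d\,\Theta_h(x). \tag{5.11}$$

It remains to estimate $(b-b(x),e_j)_\Gamma$. Write $V=\nabla\bar\phi$, $D_r=\Omega\cap B_r(x)$, and $m_r=M_r(D^2\bar\phi)(x)$, and let $V_r$ be the mean of $V$ over $D_r$. The sets $D_r$ are convex, and $|D_r|\ge cr^d$ for bounded $r$. Poincaré's inequality gives
$$\int_{D_r}|V-V_r|\le Cr^{d+1}m_r .$$
In particular $|V_{r/2}-V_r|\le Crm_r$. Since $V$ is continuous, summation over $r=2^{-i}h$ yields
$$|V(x)-V_h|\le Ch\Theta_h(x).$$
With $R=h\sigma_j$, we also have
$$|V_h-V_R|\le Ch^{-d}\int_{D_R}|V-V_R|\le Ch\sigma_j^{d+1}m_h .$$
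The simplices containing $x_j$ lie in $\bar D_R$. The scaled trace inequality on these simplices gives
$$\int_\Gamma|V-V_R|\,e_j\le C\Big(h^{-1}\int_{D_R}|V-V_R|+\int_{D_R}|\nabla V|\Big)\le Ch^d\sigma_j^{d+1}m_h .$$
The last three estimates and (3.6) show that $\int_\Gamma|b-b(x)|e_j\le Ch^d\sigma_j^{d+1}\Theta_h(x)$. Together with (5.11), this proves (5.10). ∎

**Corollary 5.5.** *Let $\rho_h=H_h\tilde u_h-H\bar u+(K_h-K)f(\cdot,\bar y)$. If $2\le p\le4$ and $s>p(d-1)/d$, then*
$$\|\rho_h\|_{L^p(\Omega)}\le Ch\|\Theta_h\|_{L^s(\Gamma)} .$$

*Proof.* We may assume $s\le p$. Then $W^{1,s}(\Gamma)\subset W^{1-1/p,p}(\Gamma)$, since $(d-1)/s<d/p$. By (2.4), Lemma 5.3(b), and (5.9),
$$\|H(\tilde u_h-\bar u)\|_{L^p(\Omega)}+\|(H_h-H)\tilde u_h\|_{L^p(\Omega)}\le C\|\tilde u_h-\bar u\|_{L^s(\Gamma)}+Ch\|\tilde u_h\|_{W^{1,s}(\Gamma)}\le Ch\|\Theta_h\|_{L^s(\Gamma)} .$$
The remaining term is $O(h)$ in $H^1(\Omega)\subset L^4(\Omega)$ by (5.7), and $\Theta_h\ge1$. ∎

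**Lemma 5.6.** *The states $y_h(u_h)$, $u_h\in U_h^{ad}$, are bounded in $L^\infty(\Omega)$ independently of $h$ and $u_h$.*

*Proof.* By (5.5), $z=H_hu_h$ is uniformly bounded. Let $\zeta$ solve (2.5) with this $z$. Then $\zeta$ is uniformly bounded in $H^2(\Omega)$. Consequently $\|\zeta-R_h\zeta\|_{L^2(\Omega)}\le Ch^2$ and $\|\zeta-R_h\zeta\|_{L^\infty(\Omega)}\le Ch^{2-d/2}$.

Put $w=y_h(u_h)-z-R_h\zeta\in Y_{h0}$. The monotonicity of $f$ and (A2) give
$$\begin{aligned}a(w,w)&=\big(f(\cdot,z+R_h\zeta+w)-f(\cdot,z+\zeta),w\big)\\&\le\big(f(\cdot,z+R_h\zeta)-f(\cdot,z+\zeta),w\big)\le Ch^2\|w\|_{L^2(\Omega)} .\end{aligned}$$
Hence $\|w\|_{L^2(\Omega)}\le Ch^2$, and an inverse inequality gives $\|w\|_{L^\infty(\Omega)}\le Ch^{2-d/2}$. ∎

## 6. Convergence analysis for (P$_h$)

Let $\bar u_h$ be a local solution of $(\mathrm P_h)$, and put
$$\delta_h=\bar u_h-\tilde u_h,\qquad z_h=\bar y_h-\bar y,\qquad\psi_h=\bar\phi_h-\bar\phi,\qquad\gamma_h=\bar g_h-\bar g .$$
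The purpose of this section is to bound a strong norm of $\delta_h$ by a weak norm of $h\Theta_h$. In the plane, this is what keeps the large errors near the vertices from spreading along the boundary.

Subtracting (3.1) from (4.3), we obtain
$$z_h=H_h\delta_h+K_h(c_hz_h)+\rho_h, \tag{6.1}$$
$$\psi_h=K_h\gamma_h+(K_h-K)\bar g,\qquad\gamma_h=c_h^*\psi_h+m_hz_h, \tag{6.2}$$
where $c_h^*=f_y(\cdot,\bar y_h)$ and
$$c_h=\int_0^1f_y(\cdot,\bar y+tz_h)\,dt,\qquad m_h=\int_0^1\big[L_{yy}(\cdot,\bar y+tz_h)+\bar\phi f_{yy}(\cdot,\bar y+tz_h)\big]dt .$$
By Lemma 5.6 these three coefficients are uniformly bounded. Moreover $c_h\le0$ and $c_h^*\le0$.

**Lemma 6.1.** *If $2\le p\le4$ and $s>p(d-1)/d$, then*
$$\|z_h\|_{L^p(\Omega)}+\|\psi_h\|_{L^p(\Omega)}+\|\gamma_h\|_{L^p(\Omega)}\le C\big(\|H_h\delta_h\|_{L^p(\Omega)}+h\|\Theta_h\|_{L^s(\Gamma)}\big).$$

*Proof.* Suppose that $z=K_h(cz)+\rho$ with $-C\le c\le0$. Then $w=z-\rho\in Y_{h0}$ satisfies
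$$a(w,w)=(cw,w)+(c\rho,w)\le C\|\rho\|_{L^2(\Omega)}\|w\|_{L^2(\Omega)} .$$
Thus $\|w\|_{H^1(\Omega)}\le C\|\rho\|_{L^2(\Omega)}$, and so $\|z\|_{L^p(\Omega)}\le C\|\rho\|_{L^p(\Omega)}$.

Applied to (6.1), this observation and Corollary 5.5 give the bound for $z_h$. Applied to
$$\psi_h=K_h(c_h^*\psi_h)+K_h(m_hz_h)+(K_h-K)\bar g,$$
it gives $\|\psi_h\|_{L^p(\Omega)}\le C(\|z_h\|_{L^2(\Omega)}+h)$. The bound for $\gamma_h$ follows from (6.2). ∎

**Theorem 6.2.** *Assume (3.5), and let $\bar u_h\to\bar u$ in $L^2(\Gamma)$. If $s>2-2/d$, then for small $h$*
$$\|\delta_h\|_{L^3(\Gamma)}+\|z_h\|_{L^2(\Omega)}+\|\gamma_h\|_{L^2(\Omega)}\le Ch\|\Theta_h\|_{L^s(\Gamma)} . \tag{6.3}$$
*If $s>d-1$, then also*
$$\|\delta_h\|_{L^\infty(\Gamma)}\le Ch\|\Theta_h\|_{L^s(\Gamma)} . \tag{6.4}$$

*Proof.* For (6.3) we may assume $s\le2$. Put $\eta_h=h\|\Theta_h\|_{L^s(\Gamma)}$ and $\tau_h=\|\delta_h\|_{L^2(\Gamma)}$. Then $ch\le\eta_h\le Ch^{1/2}$ by (5.3). We first prove
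$$\tau_h\le C\eta_h. \tag{6.5}$$
If this fails, there is a sequence $h\to0$ along which $\eta_h/\tau_h\to0$ and $v_h=\delta_h/\tau_h\rightharpoonup v$ in $L^2(\Gamma)$. We pass to further subsequences without comment.

*Step 1: convergence of the coefficients.* By (5.9) and (5.3), $\tilde u_h\to\bar u$ and $F_h\bar g\to b$ in $L^2(\Gamma)$. Hence $\tau_h\to0$. Lemmas 6.1 and 5.3(b) give
$$\|z_h\|_{L^2(\Omega)}+\|\psi_h\|_{L^2(\Omega)}+\|\gamma_h\|_{L^2(\Omega)}\le C\tau_h\to0 . \tag{6.6}$$
Therefore $c_h\to\bar c$, $c_h^*\to\bar c$, and $m_h\to\bar m$, boundedly and in measure. Lemma 5.3(a) and (2.3) give $F_h\gamma_h\to0$ in $L^2(\Gamma)$. It follows that
$$\bar d_h:=N\bar u_h-F_h\bar g_h\to\bar d\quad\text{in }L^2(\Gamma).$$

*Step 2: $v$ is a critical direction.* By (5.9), $\|\tilde u_h-\bar u\|_{L^s(\Gamma)}/\tau_h\le C\eta_h/\tau_h\to0$. Hence $(\bar u_h-\bar u)/\tau_h\rightharpoonup v$ in $L^s(\Gamma)$. These quotients satisfy (3.4), so $v$ does too. In view of (3.2), this implies $\bar dv\ge0$ a.e.

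Testing the variational inequality for (4.4) with $\tilde u_h$ gives $(\bar d_h,v_h)_\Gamma\le0$. In the limit, $(\bar d,v)_\Gamma\le0$. Thus $\bar dv=0$, and $v\in C_{\bar u}$.

*Step 3: the limit equations.* By Lemma 5.3(c), $H_hv_h\to Hv$ in $L^2(\Omega)$. Divide (6.1) and (6.2) by $\tau_h$. The terms $\rho_h/\tau_h$ and $(K_h-K)\bar g/\tau_h$ tend to zero in $L^2(\Omega)$. The terms $K_h(c_hz_h)/\tau_h$ and $K_h\gamma_h/\tau_h$ are bounded in $H_0^1(\Omega)$, by (6.6).

Consequently $z_h/\tau_h\to z$ and $\psi_h/\tau_h\to\psi$ strongly in $L^2(\Omega)$, and then $\gamma_h/\tau_h\to\gamma$ strongly as well. The limits satisfy
$$z=Hv+K(\bar cz),\qquad\psi=K\gamma,\qquad\gamma=\bar c\psi+\bar mz .$$
So $z=z_v$, and the symmetry of $K$ gives
$$(\gamma,Hv)=(\gamma,z)-(\psi,\bar cz)=(\bar mz_v,z_v).$$

*Step 4: the contradiction.* Add the variational inequalities for (4.4) and (5.8), and use (4.2):
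$$N\tau_h^2\le(F_h\gamma_h,\delta_h)_\Gamma=-(\gamma_h,H_h\delta_h).$$
Dividing by $\tau_h^2$ and passing to the limit, we find $N+(\bar mz_v,z_v)\le0$. In particular $v\ne0$. Since $\|v\|_{L^2(\Gamma)}\le1$, formula (3.3) gives $J''(\bar u)v^2\le0$. This contradicts (3.5) and proves (6.5).

*Step 5: stronger norms.* Estimate (6.5) and Lemmas 6.1 and 5.3(b) give the bounds for $z_h$ and $\gamma_h$ in (6.3). By Lemma 5.3(a),
$$|\delta_h|\le C\,\mathcal I\gamma_h\quad\text{on }\Gamma. \tag{6.7}$$
Inequality (2.3) with $t=2$ and $q=3$ now completes the proof of (6.3).

Finally, let $s>d-1$, and choose $p\in(d,4]$ with $p(d-1)/d<s$. Since also $p(d-1)/d<3$, we obtain from (6.7), (2.3), and Lemmas 6.1 and 5.3(b) that
$$\|\delta_h\|_{L^\infty(\Gamma)}\le C\|\gamma_h\|_{L^p(\Omega)}\le C\big(\|\delta_h\|_{L^3(\Gamma)}+h\|\Theta_h\|_{L^s(\Gamma)}\big).$$
As $d-1\ge2-2/d$, estimate (6.3) applies and gives (6.4). ∎

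## 7. Error estimates

We can now state the main theorem.

**Theorem 7.1.** *Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a convex polytope, and assume* (A1), (A2), *and* (H). *Let $\bar u$ be a local solution of* (P) *satisfying (3.5), and let $\bar u_h$ be local solutions of $(\mathrm P_h)$ with $\bar u_h\to\bar u$ in $L^2(\Gamma)$. Define $\Theta_h$ by (5.2). For every $s>d-1$ there is $C$ such that, for all small $h$,*
$$|\bar u(x)-\bar u_h(x)|\le Ch\big(\Theta_h(x)+\|\Theta_h\|_{L^s(\Gamma)}\big)\qquad\forall x\in\Gamma . \tag{7.1}$$
*For every $q$ with $2-2/d<q\le\infty$ there is $C$ such that, for all small $h$,*
$$\|\bar u-\bar u_h\|_{L^q(\Gamma)}\le Ch\|\Theta_h\|_{L^q(\Gamma)} . \tag{7.2}$$

*Proof.* By Theorem 5.4, $|\bar u-\bar u_h|\le Ch\Theta_h+|\delta_h|$ on $\Gamma$. Hence (7.1) follows from (6.4). For (7.2), take $s=q$, and use (6.3) if $q\le3$ and (6.4) if $q>3$. ∎

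To express these bounds as orders of convergence, put $\mu_q=\lambda-1+1/q$ and
$$\varepsilon_q(h)=\begin{cases}h^{\mu_q}&\text{if }\mu_q<1,\\ h|\log h|^{1/q}&\text{if }\mu_q=1,\ q<\infty,\\ h|\log h|&\text{if }\mu_q=1,\ q=\infty,\\ h&\text{if }\mu_q>1.\end{cases}$$

**Corollary 7.2.** *Under the hypotheses of Theorem 7.1, the following statements hold for small $h$.*

(a) *If $\bar\phi\in W^{2,p}(\Omega)$ with $2\le p<\infty$, then $\|\bar u-\bar u_h\|_{L^p(\Gamma)}\le Ch^{1-1/p}$.*

(b) *Let $d=2$, $2<p<\infty$, and $\bar g\in L^p(\Omega)$; the last condition always holds for $p\le\bar p$. If $2-2/p\ne\lambda_k$ for all $k$, then for $1\le q\le\infty$*
$$\|\bar u-\bar u_h\|_{L^q(\Gamma)}\le Ch^{\kappa},\qquad\kappa=\min\Big\{1-\frac1p,\ 1-\frac2p+\frac1q,\ \lambda-1+\frac1q\Big\}. \tag{7.3}$$

(c) *Let $\bar g$ be Hölder continuous on $\bar\Omega$. Then*
$$\|\bar u-\bar u_h\|_{L^q(\Gamma)}\le C\varepsilon_q(h) \tag{7.4}$$
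*for $1\le q\le\infty$ if $d=2$, and for $4/3<q\le\infty$ if $d=3$. If $d=2$, or if $d=3$ and $\lambda>3/2$, then moreover*
$$|\bar u(x)-\bar u_h(x)|\le Ch\sum_kw_k(r_k(x)+h)\qquad\forall x\in\Gamma. \tag{7.5}$$

(d) *If $\bar\phi\in H^{2+t}(\Omega)$ for some $t>1/2$, then $\|\bar u-\bar u_h\|_{L^2(\Gamma)}\le Ch$.*

*Proof.* Parts (a) and (d) follow from (7.2) and Lemma 5.1(a), (c).

For the other parts, observe that $|\{x\in\Gamma:r_k(x)<t\}|\le Ct$ in both dimensions. Since $w_k$ is nonincreasing, direct integration gives
$$h\|W_h\|_{L^q(\Gamma)}\le Ch\sum_k\|w_k(\cdot+h)\|_{L^q(0,1)}\le C\varepsilon_q(h). \tag{7.6}$$

(c) Theorem 3.2 and Lemma 5.1(b) give $\Theta_h\le CW_h$. For $q>2-2/d$, estimate (7.4) follows from (7.2) and (7.6).

If $d=2$, or if $d=3$ and $\lambda>3/2$, there is $s>d-1$ with $\mu_s>1$. Then $\|\Theta_h\|_{L^s(\Gamma)}\le C$. Since $W_h\ge c>0$, estimate (7.1) gives (7.5). Integrating (7.5) settles the remaining case $d=2$, $q=1$.

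(b) By [12, Theorem 4.4.3.7],
$$\bar\phi=\phi_0+\sum_{\lambda_k<2-2/p}a_k\,\chi_k\,r_k^{\lambda_k}\sin\lambda_k\theta_k,\qquad\phi_0\in W^{2,p}(\Omega),$$
with constants $a_k$, smooth cutoff functions $\chi_k$, and polar angles $\theta_k$ at the vertices. Hence $|D^2\bar\phi|\le|D^2\phi_0|+CW_0$, and so $\Theta_h\le\mathcal M_h(D^2\phi_0)+CW_h$.

By Lemma 5.1(a), the $L^q(\Gamma)$ norm of the first term is $O(h^{-1/p})$ for $q\le p$. By interpolation between $L^p(\Gamma)$ and $L^\infty(\Gamma)$, it is $O(h^{-2/p+1/q})$ for $q\ge p$. Moreover $\varepsilon_q(h)\le Ch^\kappa$, since $\kappa<1$ and $\kappa\le\mu_q$. Thus (7.2) and (7.6) prove (7.3) for $q>1$. The case $q=1$ follows because $\kappa=1-1/p$ for all $q$ close to $1$. ∎

*Remark 7.3.* Part (a) contains [3, Theorem 7.1], with the stronger norm of $L^p(\Gamma)$. In part (b), the adjoint state need not belong to $W^{2,p}(\Omega)$. For instance, in a regular octagon with bounded data, [3] gives the $L^2(\Gamma)$ orders below $2/3$. Estimate (7.3) gives the order $5/6$ in $L^2(\Gamma)$ and $1/3$ in $L^\infty(\Gamma)$.

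By the regularity theory in [6], the hypothesis of (d) holds if $\lambda>3/2$ and $\bar g\in H^1(\Omega)$. So the logarithm at order one in [1], [19] can also be removed under the assumptions on the target made there.

## 8. Examples and lower bounds

In this section $d=2$; we prove no lower bounds for polyhedra. We begin with meshes on which order one cannot be exceeded, however smooth the data.

Start from any family satisfying (H). For every boundary edge $E$ that contains no vertex of $\Omega$, divide $E$ into three equal parts, and join the two new nodes to the opposite vertex of the triangle $T_E$ adjacent to $E$. We call the resulting meshes *trisected*. They are conforming and satisfy (H) with a smaller $\rho_0$. A prime denotes differentiation along $\Gamma$.

**Theorem 8.1.** *Let $d=2$, let the hypotheses of Theorem 7.1 hold on trisected meshes, and let $\bar g$ be Hölder continuous on $\bar\Omega$. The following bounds hold for small $h$, with $c>0$.*

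(a) *If $\bar u$ is not constant, then $\|\bar u-\bar u_h\|_{L^1(\Gamma)}\ge ch$.*

(b) *Suppose that $\alpha<0<\beta$, that $\lambda_k=\lambda\le2$, and that $|\bar u'|\ge c_0w_k(r_k)$ near $S_k$ on one of the adjacent sides, with $c_0>0$. Then $\|\bar u-\bar u_h\|_{L^q(\Gamma)}\ge c\,\varepsilon_q(h)$ for $1\le q\le\infty$.*

*Proof.* Let $\Gamma_0$ be a closed segment of $\Gamma$ on which $\alpha<\bar u<\beta$. By (7.4) with $q=\infty$, also $\alpha<\bar u_h<\beta$ on $\Gamma_0$ for small $h$.

Let $E\subset\Gamma_0$ be one of the divided edges, parametrized by $[0,\ell]$, where $\ell\ge ch$. Let $w\in Y_h$ equal $-1$ at the node $\ell/3$, equal $1$ at the node $2\ell/3$, and vanish at all other nodes. Then $w$ is supported in $T_E$, vanishes on the other two sides of $T_E$, and satisfies
$$\int_Ew=0,\qquad\int_{T_E}w=0 .$$
The function $\bar\phi_h$ vanishes at the four nodes of $E$, so it is affine on all of $T_E$. Therefore $a(\bar\phi_h,w)=\partial_\nu\bar\phi_h\int_Ew=0$. The constraints are inactive at the two new nodes, so (4.4) and (4.1) give
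$$N(\bar u_h,w)_\Gamma=(F_h\bar g_h,w)_\Gamma=-(\bar g+\gamma_h,w).$$

On the other hand, $Z(t)=-\int_0^tw$ is nonnegative, vanishes at $0$ and $\ell$, and has integral $\ell^2/9$. By Theorem 3.2, $\bar u'$ is continuous on $E$. Hence
$$|(\bar u,w)_\Gamma|=\Big|\int_0^\ell\bar u'Z\Big|\ge\frac{\ell^2}9\min_E|\bar u'| .$$
Let $\vartheta>0$ be a Hölder exponent of $\bar g$. Since $|w|\le1$ and $w$ has mean zero on $T_E$, we conclude that
$$\|\bar u-\bar u_h\|_{L^1(E)}\ge ch^2\min_E|\bar u'|-Ch^{2+\vartheta}-C\int_{T_E}|\gamma_h| . \tag{8.1}$$

(a) Being continuous and nonconstant, $\bar u$ takes uncountably many values on the open set $\{\alpha<\bar u<\beta\}$ with the vertices removed. So it is not locally constant there, and we can choose $\Gamma_0$ in this set with $\min_{\Gamma_0}|\bar u'|>0$.

Sum (8.1) over the edges $E\subset\Gamma_0$, whose number is of order $1/h$. The triangles $T_E$ have total area $O(h)$. By (6.3) with $s$ close to $1$, we have $\|\gamma_h\|_{L^2(\Omega)}\le Ch$. Therefore
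$$\|\bar u-\bar u_h\|_{L^1(\Gamma)}\ge ch-Ch^{1+\vartheta}-Ch^{3/2}.$$

(b) By Lemma 3.1, $\bar u(S_k)=0$. We may thus take for $\Gamma_0$ the part of the given side where $r_k\le r_0$, with $r_0$ small.

The functions $\bar\phi_h=R_hK\bar g_h$ are uniformly bounded, because $K\bar g_h$ is bounded in $H^2(\Omega)$. By Lemma 5.6 and (6.2), so are the functions $\gamma_h$. The last two terms of (8.1) are therefore $O(h^2)$. Since $w_k(r)\to\infty$ as $r\to0$, the first term absorbs them if $r_0$ is small enough. We obtain
$$\|\bar u-\bar u_h\|_{L^1(E)}\ge ch^2\,w_k(r_k(x)+h)\qquad\forall x\in E. \tag{8.2}$$
By Hölder's inequality, $\|\bar u-\bar u_h\|_{L^q(E)}\ge ch\|w_k(r_k+h)\|_{L^q(E)}$. The divided edges in $\Gamma_0$ cover the part of the side where $h\le r_k\le r_0-h$. Consequently
$$\|\bar u-\bar u_h\|_{L^q(\Gamma)}\ge ch\|w_k\|_{L^q(2h,r_0)}\ge c\,\varepsilon_q(h).\qquad∎$$

Inequality (8.2) shows that the weight in (7.5) is attained, in the mean, on each divided edge near the vertex.

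*Example 8.2.* Take
$$f=0,\qquad L(x,y)=g(x)\,y. \tag{8.3}$$
Then $\bar g=\bar g_h=g$ and $J''(\bar u)v^2=N\|v\|_{L^2(\Gamma)}^2$. Both problems have unique solutions, and $\bar u_h=\tilde u_h\to\bar u$ in $L^2(\Gamma)$. Thus Theorem 7.1 applies whenever $g\in L^p(\Omega)$ with $p>2$.

Let $\alpha<0<\beta$, let $(r,\theta)$ be polar coordinates at a vertex with $\lambda_k=\lambda\le2$, and let $\chi(r)$ be a smooth cutoff function with small support that equals $1$ near $r=0$. Choose $g=-\Delta\bar\phi$, where $\bar\phi=\chi r^\lambda\sin\lambda\theta$ if $\lambda<2$, and $\bar\phi=\chi\Phi$ with $\Phi$ from (3.8) if $\lambda=2$. Then $g$ is smooth on $\bar\Omega$. On the side $\theta=0$, near the vertex,
$$N\bar u=-\lambda r^{\lambda-1}\quad(\lambda<2),\qquad N\bar u=-2r\log r-r\quad(\lambda=2).$$
Hence Theorem 8.1(b) applies. If $\lambda>2$, then $\varepsilon_q(h)=h$, and Theorem 8.1(a) applies with $g=1$. So (7.4) is optimal in every convex polygon and for every $q$, logarithms included.

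For $\lambda<2$, the exponent $\lambda-1+1/q$ cannot be exceeded on any family satisfying (H). Indeed, by scaling, the $L^q(0,\ell)$ distance from $r^{\lambda-1}$ to the affine functions is a positive multiple of $\ell^{\lambda-1+1/q}$.

It remains to examine the first two exponents in (7.3).

**Proposition 8.3.** *Let $d=2$, $2<p<\infty$, $1\le q\le\infty$, and $\kappa'>\min\{1-1/p,\ 1-2/p+1/q\}$. For any sequence of meshes satisfying* (H) *with $h\to0$, there are $g\in L^p(\Omega)$ and bounds $\alpha<\beta$ such that the solutions for the data (8.3) satisfy*
$$\limsup_{h\to0}\,h^{-\kappa'}\|\bar u-\bar u_h\|_{L^q(\Gamma)}=\infty .$$

*Proof.* Let $Q_h$ be the edgewise $L^2$ projection onto affine functions, and let $A_h=(I-Q_h)F:L^p(\Omega)\to L^q(\Gamma)$. The function $Fg$ is bounded. If $[\alpha,\beta]$ contains the range of $Fg/N$, then $\bar u=Fg/N$. The operators $Q_h$ are uniformly bounded in $L^q(\Gamma)$ and preserve $U_h$, so
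$$\|A_hg\|_{L^q(\Gamma)}\le C\|\bar u-\bar u_h\|_{L^q(\Gamma)} .$$
By the uniform boundedness principle, it suffices to show that $h^{-\kappa'}\|A_h\|\to\infty$.

Choose $0\ne\varphi\in C_c^\infty(0,1)$ orthogonal to the affine functions, and $\chi\in C_c^\infty([0,1))$ with $\chi(0)=1$. Let $(t,n)$ be the tangential and inward normal coordinates of a side of $\Omega$. For an edge $E=[t_E,t_E+\ell]$ in the middle third of this side, put
$$g_E=\Delta\Big[n\,\chi\Big(\frac n\ell\Big)\varphi\Big(\frac{t-t_E}\ell\Big)\Big].$$
For small $h$, these functions are supported in squares contained in $\bar\Omega$ with disjoint interiors, and $|g_E|\le C/h$. Moreover, $A_hg_E=Fg_E$ equals $\varphi((t-t_E)/\ell)$ on $E$ and vanishes elsewhere.

Testing $A_h$ with a single $g_E$ gives $\|A_h\|\ge ch^{1-2/p+1/q}$. Testing it with the sum of all the $g_E$ gives $\|A_h\|\ge ch^{1-1/p}$. ∎
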